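\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\mESS}{\overline{\mathrm{ESS}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{A Sharp Effective-Sample-Size Threshold for Closed-Loop Stability of
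Model Predictive Path Integral Control on Linear Systems with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the effective sample size (ESS) of Model Predictive
Path Integral (MPPI) control must be to guarantee stability of a linear
plant. We consider smooth convex state costs of quadratic growth, a quadratic
input cost with matching sampling covariance, likelihood-ratio weights, and
the shift-and-zero warm start. Let the terminal cost satisfy the usual
decrease condition globally, with the input weight multiplied by $c>1$; in the
linear-quadratic case, $c$ times the Riccati cost does so.
First, we show that if the conditional harmonic mean of the ESS is at least
$\sqrt{c/(c-1)}$ at every step, then the closed loop is globally exponentially
stable in mean square up to a noise floor. This level does not depend on the
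plant, the dimension, the planning horizon, the temperature, or the sample
count. For $c=2$ it is $\sqrt2$. For arbitrary sample counts, the same bound
holds on the event that the \emph{observed} ESS has not yet fallen below that
level.
Second, we show that no smaller level of the harmonic mean works for all
plants and horizons. For the exact Riccati terminal cost, $c=1$, the
worst-case critical level at horizon $N$ is $(1+o(1))\pi^{-1}\log N$, and it
is below five for $N\le10^4$.
The proofs rest on a description of the update that is valid for every sample
count $M\ge2$: up to a controlled error, MPPI takes a proximal step whose
weight is determined by the mean ESS alone.
\end{abstract}

% =======================================================
\section{Introduction}
\label{sec:intro}

Model Predictive Path Integral (MPPI)
control~\cite{williams2017,williams2018} perturbs a nominal input sequence $M$
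times, weights the perturbations by the exponential of their negative cost,
and moves to the weighted average. The number of rollouts that matter in this
average is measured by the effective sample size $\ESS=1/\sum_jp_j^2$, where
$p_j$ are the normalized weights. It is available at every step at no cost,
and it can be very small. In the double-integrator experiment of Yoon and
Kim~\cite{yoon2026lti}, about $1.5$ of $500$ samples are effective, and the
state converges nonetheless. Those authors conclude that the ESS does not
indicate stability.

An average of one or two samples is not a Monte Carlo approximation of the
infinite-sample update, so arguments based on concentration say nothing about
this regime. Two questions follow. What feedback does MPPI apply when its
weights collapse, and how far may they collapse before stability is lost? We
answer both for linear plants with smooth convex costs. The relevant number is
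the ESS itself rather than the ratio $\ESS/M$, and its critical value is a
small explicit constant.

\subsection{Prior Work and the Remaining Gap}

\textbf{Finite-sample closed-loop guarantees.}
Our starting point is~\cite{yoon2026lti}, which treats MPPI with the Riccati
terminal cost as a perturbation of the linear-quadratic regulator (LQR). Its
certificate is localized to a compact set and a finite time interval, its
constants depend on the planning horizon, and it asks for bounds that are
uniform in that horizon. A nonlinear version appears in~\cite{yoon2026nl}. Lei
et al.~\cite{lei2026} obtain semi-global practical recurrence.
Yan~\cite{yan2026} designs stabilizing warm starts and bounds the probability
of leaving a sublevel set in finite time by $O(1/M)$. Fiedler and
Borghi~\cite{fiedler2026} give finite-sample bounds for MPPI as an optimizer.
These results take $M$ large enough for each update to be accurate on a
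prescribed region.

\textbf{The infinite-sample loop.}
For quadratic costs, the infinite-sample update without a likelihood-ratio
correction interpolates between the warm start and the
optimizer~\cite{yi2024}. Ito et al.~\cite{ito2026} show that the resulting
loop fails on an unstable plant when the sampling covariance is small, and that
a larger covariance lowers an upper bound on $\lim_M\ESS/M$. That limit also
governs the asymptotic sampling error in~\cite{tahori2026}. Pan et
al.~\cite{pan2026} show that low-cost rollouts of an unstable plant can be
exponentially rare in the horizon.

\textbf{The ESS in importance sampling.}
The ESS is tied to the second moment of the weights~\cite{agapiou2017}, and its
limitations as a general accuracy diagnostic are well
known~\cite{elvira2022}; see also~\cite{chatterjee2018}. In the random energy
model~\cite{derrida1981}, Gaussian integration by parts shows that the mean
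energy is proportional to $1-\E\sum_jp_j^2$~\cite{talagrand2011}. That
identity is the linear-cost case of the computation in Lemma~\ref{lem:stein}.

\textbf{Terminal costs in MPC.}
We use the shifted candidate of classical and suboptimal
MPC~\cite{mayne2000,scokaert1999}. Scaling the terminal cost is an established
way to enlarge the region of attraction~\cite{limon2006}. Here it compensates
for weight collapse.

\textbf{The open problem.}
To our knowledge, no earlier closed-loop guarantee is stated in terms of the
finite-sample ESS, and the least ESS that guarantees stability was unknown.

\subsection{Contributions}

All results concern the setting of Section~\ref{sec:problem}: a linear plant,
smooth convex costs, a global terminal decrease condition with margin $c$, and
the shift-and-zero warm start. Unless stated otherwise, the weights are the
likelihood-ratio weights~\eqref{eq:weights}. We write $\mESS_k$ for the
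conditional harmonic mean of the ESS at time $k$.
\begin{enumerate}
\item \textbf{The finite-sample update (Proposition~\ref{prop:prox}):}
For every $M\ge2$, MPPI is a noisy proximal step with weight $1/(\mESS_k-1)$.
For quadratic costs, the error in each direction, in units of the sampling
standard deviation, is bounded by a function of $\mESS_k$ alone.

\item \textbf{A universal stability level (Theorem~\ref{thm:main}):}
For $c>1$, the condition $\mESS_k\ge\sqrt{c/(c-1)}$ gives a global mean-square
bound for all time. For arbitrary sample counts, including a fixed $M$, the
bound holds until the observed ESS first falls below this level.

\item \textbf{Sharpness and the role of the horizon
(Theorems~\ref{thm:landau} and~\ref{thm:sharp}):}
The level for $\mESS_k$ cannot be lowered uniformly over plants and horizons,
even for linear-quadratic problems. With the exact Riccati terminal cost, the
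worst-case critical level grows like $\pi^{-1}\log N$.

\item \textbf{A rule that reads only the weights (Corollary~\ref{cor:rule}):}
For $c>1$, a doubling rule for $M$, tuned without reference to the plant or the
horizon, makes the bound hold unconditionally.
\end{enumerate}
These are thresholds for effective samples. The number of rollouts needed to
reach them depends on the state and the horizon and can be very large.

The proofs use three ideas. In a race between the samples, the two leaders are
conditionally independent and strongly log-concave, which bounds the variance
however degenerate the weights are. Integration by parts then identifies the
mean. Finally, the worst plants are built from bounded analytic functions,
which is how Landau's constants enter.

% =======================================================
\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}\label{eq:system}
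x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, and i.i.d.\ $w_k\sim\mathcal N(0,\Sigma_w)$,
$\Sigma_w\succ0$. We rescale the input so that its weight in the cost is the
identity. A plan $U\in\R^{mN}$ with blocks $[U]_0,\dots,[U]_{N-1}$ has cost
\begin{equation}\label{eq:cost}
J(x,U)=\sum_{i=0}^{N-1}\bigl(q(y_i)+\|[U]_i\|^2\bigr)+V_f(y_N),
\end{equation}
where $y_0=x$ and $y_{i+1}=Ay_i+B[U]_i$.

Fix a temperature $\lambda>0$ and put $\sigma^2=\lambda/2$. At time $k$, MPPI
holds a nominal plan $\bar U_k$, draws $M_k$ perturbations
$\cE^{(j)}\sim\mathcal N(0,\sigma^2I_{mN})$, and forms normalized weights
\begin{equation}\label{eq:weights}
p_j\propto\exp\Bigl(-\frac{J(x_k,\bar U_k+\cE^{(j)})-\|\cE^{(j)}\|^2}{\lambda}\Bigr).
\end{equation}
These are the weights of~\cite{williams2017}, namely $e^{-J/\lambda}$ divided
by the sampling density. The uncorrected weights of~\cite{yoon2026lti} are
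treated in Corollary~\ref{cor:plain}. The update is
\begin{equation}\label{eq:mppi}
\begin{gathered}
\hat U_k=\bar U_k+\sum_jp_j\cE^{(j)},\\
u_k=[\hat U_k]_0,\qquad \bar U_{k+1}=S\hat U_k,
\end{gathered}
\end{equation}
where $S$ drops the first block and appends zero. The closed-loop state is
$z_k=(x_k,\bar U_k)$. Throughout, nominal plans have last block zero, and
$z_0$ is deterministic.

\begin{assumption}[Convex Costs]\label{ass:cost}
The functions $q$ and $V_f$ are convex and nonnegative, vanish at the origin,
and have Lipschitz gradients. Moreover, $q(x)\ge q_0\|x\|^2$ for some $q_0>0$.
\end{assumption}

\begin{assumption}[Terminal Margin]\label{ass:terminal}
For a constant $c\ge1$ and all $x\in\R^n$,
\begin{equation}\label{eq:terminal}
q(x)+\min_u\bigl\{c\|u\|^2+V_f(Ax+Bu)\bigr\}\le V_f(x).
\end{equation}
\end{assumption}

We denote the minimizer in~\eqref{eq:terminal} by $\kappa(x)$. The controller
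never uses it. We also set
\[
\gamma:=\sup_{x\ne0}\frac{V_f(x)}{q(x)}\in[1,\infty),\quad
\Omega(z):=V_f(x)+\|\bar U\|^2 .
\]
The function $\Omega$ lies between two positive multiples of $\|z\|^2$.

\begin{definition}[Riccati Case]\label{def:riccati}
The \emph{Riccati case} is the case in which $(A,B)$ is stabilizable,
$q(x)=x^\top Qx$ with $Q\succ0$, and $V_f(x)=c\,x^\top Px$, where $P$ is the
stabilizing solution of the discrete algebraic Riccati equation for
$(A,B,Q,I)$.
\end{definition}

\begin{remark}
The Riccati case satisfies both assumptions, and $c=1$ gives the terminal cost
of~\cite{yoon2026lti}. The same $V_f$ satisfies~\eqref{eq:terminal} for every
$q$ with $q(x)\le x^\top Qx$. This covers, for example, squared-distance
penalties for convex state constraints that hold at the origin.
\end{remark}

\begin{assumption}[Sampling]\label{ass:sampling}
Let $\cF_k$ be the history up to $z_k$. The count $M_k\ge2$ is finite and
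measurable with respect to a $\sigma$-field $\cG_k$ with
$\cF_k\subseteq\cG_k\subseteq\cF_{k+1}$. Given $\cG_k$, the perturbations are
i.i.d.\ $\mathcal N(0,\sigma^2I)$. The noise $w_k$ is independent of $\cG_k$
and the perturbations.
\end{assumption}

Thus $M_k$ may be constant, state dependent, or chosen from pilot samples.
Assumptions~\ref{ass:cost}--\ref{ass:sampling} are in force from now on.

\begin{definition}[Observed and Mean ESS]
With the weights at time $k$,
\[
\ESS_k:=\frac1{\sum_jp_j^2},\qquad
\mESS_k:=\frac1{\E[1/\ESS_k\mid\cG_k]}.
\]
\end{definition}

The mean ESS is a function of $(z_k,M_k)$ and exceeds one. We write
\begin{equation}\label{eq:theta}
\alpha_k:=1-\frac1{\mESS_k},\qquad \theta_k:=\frac1{\mESS_k-1}.
\end{equation}
For $\theta\ge0$ and $z=(x,\bar U)$, define the proximal plan and its
closed-loop map by
\begin{align}
U^\theta(z)&:=\arg\min_U\bigl\{J(x,U)+\theta\|U-\bar U\|^2\bigr\},\label{eq:prox}\\
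F_\theta(z)&:=\bigl(Ax+B[U^\theta(z)]_0,\;SU^\theta(z)\bigr).\label{eq:F}
\end{align}
Exact MPC is the case $\theta=0$. We abbreviate
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

% =======================================================
\section{Main Results}
\label{sec:main}

We first show that MPPI follows $F_{\theta_k}$ up to an error. We then find
the proximal weights that the closed loop tolerates, and construct plants that
tolerate no more.

\subsection{Finite-Sample MPPI as a Proximal Step}

Let $\Psi:\R^d\to\R$ be convex with Lipschitz gradient. Let
$\epsilon_1,\dots,\epsilon_M$, $M\ge2$, be i.i.d.\ $\mathcal N(0,I_d)$, and let
$p_j\propto e^{-\Psi(\epsilon_j)}$ sum to one. Put
\[
\hat\epsilon=\sum_jp_j\epsilon_j,\qquad
\delta=\E\sum_jp_j^2,\qquad \alpha=1-\delta>0 .
\]
Let $j_1$ be an index drawn with probabilities $p_j$. Then
$\E\epsilon_{j_1}=\E\hat\epsilon$ and $\E p_{j_1}=\delta$.

\begin{lemma}[Variance Under Arbitrary Weight Collapse]\label{lem:var}
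For every unit vector $v$,
\begin{align}
\Var(v^\top\hat\epsilon)&\le\Var(v^\top\epsilon_{j_1})\le2,\label{eq:var1}\\
\Var(v^\top\hat\epsilon)&\le5\delta\log(e/\delta).\label{eq:var2}
\end{align}
\end{lemma}

\begin{proof}
We realize $j_1$ by an exponential race (see~\cite{maddison2016}). Let
$T_j=E_je^{\Psi(\epsilon_j)}$ with independent standard exponential $E_j$, and
let $j_1,j_2$ index the smallest and second smallest $T_j$. Given the samples,
$(j_1,j_2)=(j,l)$ has probability $p_jp_l/(1-p_j)$. Put
$f_j=v^\top\epsilon_j$ and $X=|f_{j_1}-f_{j_2}|$.

Condition on the unordered pair $\{j_1,j_2\}$, say $\{1,2\}$, and on
$t=\min_{j\ge3}T_j$, with $t=\infty$ if $M=2$. Then $\epsilon_1,\epsilon_2$
are i.i.d.\ with density proportional to
\[
e^{-\|\epsilon\|^2/2}\bigl(1-\exp(-te^{-\Psi(\epsilon)})\bigr).
\]
The second factor is log-concave, because $y\mapsto1-\exp(-e^y)$ is increasing
and log-concave. The Brascamp--Lieb inequality~\cite{brascamp1976} states that
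a standard Gaussian reweighted by a log-concave function has covariance at
most $I$. Hence $\E X^2\le2$. The inequality also applies to every exponential
tilt of this density, so conditionally $\E e^{s(f_1-f_2)}\le e^{s^2}$ for all
$s$. Averaging over $s\sim\mathcal N(0,2/5)$ gives
$\E e^{X^2/5}\le\sqrt5<e$.

Let $\hat f=\sum_jp_jf_j$ and $\hat f_{-j}=\sum_{l\ne j}p_lf_l/(1-p_j)$. The
latter does not depend on $\epsilon_j$, and
$\hat f-\hat f_{-j}=p_j(f_j-\hat f_{-j})$. The Efron--Stein
inequality~\cite[Thm.~3.1]{boucheron2013} and Jensen's inequality give
\[
\Var\hat f\le\E\sum_jp_j^2(f_j-\hat f_{-j})^2\le\E[p_{j_1}X^2].
\]
Given the samples, $f_{j_1}$ has mean $\hat f$ and variance
$\frac12\sum_{j\ne l}p_jp_l(f_j-f_l)^2$. Therefore
\[
\Var f_{j_1}=\Var\hat f+\tfrac12\E[(1-p_{j_1})X^2]\le\E X^2,
\]
which proves~\eqref{eq:var1}. Jensen's inequality for the probability density
$p_{j_1}/\delta$ yields
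\[
\frac{\E[p_{j_1}X^2]}{5\delta}
\le\log\frac{\E[p_{j_1}e^{X^2/5}]}{\delta}\le\log\frac e\delta,
\]
which proves~\eqref{eq:var2}.
\end{proof}

\begin{lemma}[The ESS Sets the Step Size]\label{lem:stein}
Let $\mu$ minimize $\frac12\|\epsilon\|^2+\alpha\Psi(\epsilon)$. Then
\begin{equation}\label{eq:convexerr}
\E\|\hat\epsilon-\mu\|^2\le d+\|\nabla\Psi(0)\|.
\end{equation}
If $\Psi$ is quadratic, then also
\begin{equation}\label{eq:quadbias}
\|\E\hat\epsilon-\mu\|^2\le2\delta/\alpha.
\end{equation}
\end{lemma}

\begin{proof}
The gradient of $p_j$ in $\epsilon_j$ is $-p_j(1-p_j)\nabla\Psi(\epsilon_j)$.
It grows at most linearly, so Gaussian integration by parts applies. Write
$p=p_{j_1}$, $y=\epsilon_{j_1}-\mu$, and $g=\nabla\Psi(\mu)$, so that
$\mu=-\alpha g$. Integrating the vector field $p_j(\epsilon_j-\mu)$ by parts in
$\epsilon_j$ and summing over $j$ gives
\[
\E[\epsilon_{j_1}^\top y]=d-\E[(1-p)\nabla\Psi(\epsilon_{j_1})^\top y].
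\]
By convexity, $\nabla\Psi(\epsilon_{j_1})^\top y\ge g^\top y$. Hence
\begin{align*}
\E\|y\|^2&\le d+\E[(\alpha-1+p)\,g^\top y]\\
&=d+\Cov(p,g^\top\epsilon_{j_1})\le d+\|g\|,
\end{align*}
where we used $\Var p\le1/4$ and~\eqref{eq:var1}. Convexity also gives
$(g-\nabla\Psi(0))^\top\mu\ge0$, so $\|g\|\le\|\nabla\Psi(0)\|$. Since
$\E\|\hat\epsilon-\mu\|^2\le\E\|y\|^2$, this proves~\eqref{eq:convexerr}.

Now let $\Psi$ have constant Hessian $H\succeq0$. Integrating $p_j$ by parts
and summing,
\begin{align*}
\E\hat\epsilon&=-\E[(1-p)\nabla\Psi(\epsilon_{j_1})]\\
&=-\alpha\nabla\Psi(\E\hat\epsilon)+H\,\Cov(p,\epsilon_{j_1}).
\end{align*}
Subtracting $\mu=-\alpha\nabla\Psi(\mu)$ gives
\[
\E\hat\epsilon-\mu=(I+\alpha H)^{-1}H\,\Cov(p,\epsilon_{j_1}).
\]
The matrix has norm at most $1/\alpha$. Since $\Var p\le\delta\alpha$,
\eqref{eq:var1} gives $\|\Cov(p,\epsilon_{j_1})\|^2\le2\delta\alpha$.
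\end{proof}

For $\nu>1$, define the decreasing function
\[
\varepsilon(\nu):=\frac2{\nu-1}+\min\Bigl\{2,\frac{5\log(e\nu)}\nu\Bigr\}.
\]

\begin{proposition}[The Finite-Sample Update]\label{prop:prox}
The error $\xi_k:=\hat U_k-U^{\theta_k}(z_k)$ satisfies
\begin{equation}\label{eq:xi}
\E[\|\xi_k\|^2\mid\cG_k]\le\sigma^2mN+\tfrac\sigma2\|\nabla_UJ(x_k,\bar U_k)\|.
\end{equation}
In the Riccati case,
\begin{equation}\label{eq:xiquad}
\begin{gathered}
\|\E[\xi_k\mid\cG_k]\|^2\le2\theta_k\sigma^2,\quad
\Cov(\xi_k\mid\cG_k)\preceq2\sigma^2I,\\
\E[\xi_k\xi_k^\top\mid\cG_k]\preceq\varepsilon(\mESS_k)\,\sigma^2I.
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Condition on $\cG_k$ and take
\[
\Psi(\epsilon)=\lambda^{-1}\bigl(J(x_k,\bar U_k+\sigma\epsilon)-\|\sigma\epsilon\|^2\bigr).
\]
This function is convex because $J(x,U)-\|U\|^2$ is convex in $U$. With
$U=\bar U_k+\sigma\epsilon$ and $\theta_k=1/\alpha_k-1$,
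\[
\frac\lambda{\alpha_k}\Bigl(\frac{\|\epsilon\|^2}2+\alpha_k\Psi(\epsilon)\Bigr)
=J(x_k,U)+\theta_k\|U-\bar U_k\|^2 .
\]
Thus $\xi_k=\sigma(\hat\epsilon-\mu)$, and Lemmas~\ref{lem:var}
and~\ref{lem:stein} apply.
\end{proof}

The closed loop can now be written as
\begin{equation}\label{eq:loop}
\begin{gathered}
z_{k+1}=F_{\theta_k}(z_k)+n_k,\\
n_k:=(B[\xi_k]_0+w_k,\;S\xi_k).
\end{gathered}
\end{equation}

\subsection{Value Function Decrease}

For $z=(x,\bar U)$, let $y_i$ be the states predicted under $\bar U$, and
define
\begin{align*}
W(z)&:=\sum_{i=0}^{N-2}\bigl(q(y_i)+\|[\bar U]_i\|^2\bigr)+V_f(y_{N-1}),\\
t(z)&:=\|\kappa(y_{N-1})\|^2,\qquad
h(\theta):=\frac{(1+\theta)^2}{1+2\theta}.
\end{align*}
The function $h$ is increasing, and
\begin{equation}\label{eq:h}
h(\theta_k)=\frac1{\alpha_k(2-\alpha_k)}=\frac{\mESS_k^{\,2}}{\mESS_k^{\,2}-1}.
\end{equation}

\begin{lemma}[One Proximal Step]\label{lem:step}
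The maps $F_\theta$, $\theta\ge0$, fix the origin and share a global Lipschitz
constant. Moreover $W(z)-q(x)-c\,t(z)\ge0$, and
\begin{align}
W(F_\theta(z))&\le W(z)-q(x)-c\,t(z)+h(\theta)t(z),\label{eq:dec}\\
W(F_\theta(z))&\le(1+2\theta)\,\Omega(z),\label{eq:init}\\
\|U^\theta(z)\|^2&\le(1+\theta)V_f(x)+\tfrac\theta{1+\theta}\|\bar U\|^2.\label{eq:plan}
\end{align}
\end{lemma}

\begin{proof}
The objective in~\eqref{eq:prox} minus $(1+\theta)\|U\|^2$ is convex. By the
first-order condition, $U^\theta$ is therefore Lipschitz in $x$ uniformly in
$\theta$, and Lipschitz in $\bar U$ with constant $\theta/(1+\theta)$. Clearly
$U^\theta(0)=0$. The inequality $W(z)\ge q(x)+c\,t(z)$ follows
from~\eqref{eq:terminal} at $y_{N-1}$. By the definition of $W$,
\begin{equation}\label{eq:WJ}
W(F_\theta(z))\le J(x,U^\theta)-q(x).
\end{equation}

Let $\tilde U$ be $\bar U$ with its last block replaced by $\kappa(y_{N-1})$,
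and write $t=t(z)=\|\tilde U-\bar U\|^2$. By~\eqref{eq:terminal},
$J(x,\tilde U)\le W(z)-(c-1)t$. Strong convexity gives
\begin{multline*}
J(x,U^\theta)+\theta\|U^\theta-\bar U\|^2+(1+\theta)\|U^\theta-\tilde U\|^2\\
\le J(x,\tilde U)+\theta t .
\end{multline*}
By the triangle and Cauchy--Schwarz inequalities, the two quadratic terms sum
to at least $\theta(1+\theta)t/(1+2\theta)$. Hence
$J(x,U^\theta)\le J(x,\tilde U)+(h(\theta)-1)t$, which proves~\eqref{eq:dec}.

Let $U^\kappa$ be the plan generated by the feedback $\kappa$ from $x$. Summing
\eqref{eq:terminal} gives $\|U^\kappa\|^2\le J(x,U^\kappa)\le V_f(x)$. Using
$U^\kappa$ as a candidate in~\eqref{eq:prox} gives
\[
J(x,U^\theta)\le V_f(x)+2\theta V_f(x)+2\theta\|\bar U\|^2,
\]
and~\eqref{eq:init} follows from~\eqref{eq:WJ}. For $\bar U=0$, the same
candidate gives $(1+\theta)\|U^\theta\|^2\le(1+\theta)V_f(x)$. So in general
$\|U^\theta\|\le V_f(x)^{1/2}+\frac\theta{1+\theta}\|\bar U\|$, and convexity
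of the square gives~\eqref{eq:plan}.
\end{proof}

To treat the mean and the observed ESS together, let $\iota_k\in\{0,1\}$ be
determined by $\cG_k$ and the perturbations at time $k$, and put
$z_k^\circ:=\iota_0\cdots\iota_{k-1}z_k$. A \emph{free run} from time $j$ is a
sequence
\[
\tilde z_{k+1}=\iota_kF_{\theta_k}(\tilde z_k),\qquad k\ge j,
\]
with $\tilde z_j$ square integrable and $\cF_j$-measurable. Here $\iota_k$ and
$\theta_k$ are those of the actual closed loop.

\begin{lemma}[From Free Runs to the Noisy Loop]\label{lem:noise}
Suppose that, for some $C_0>1$, every free run satisfies
\begin{equation}\label{eq:summable}
\sum_{k\ge j}\E\,\Omega(\tilde z_k)\le C_0\,\E\,\Omega(\tilde z_j).
\end{equation}
Then there are $C<\infty$ and $\rho<1$, depending only on $C_0$ and
$(A,B,q,V_f,N)$, such that for all $k\ge0$,
\begin{equation}\label{eq:bound}
\|z_k^\circ\|_{L^2}\le C\rho^k\|z_0\|+C\bigl(\sqrt{\tr\,\Sigma_w}+\sqrt\lambda\bigr).
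\end{equation}
In the Riccati case, if
$\E[\iota_k\xi_k\xi_k^\top\mid\cF_k]\preceq\bar\varepsilon\sigma^2I$ for all
$k$, then
\begin{equation}\label{eq:explicit}
\sqrt{\E\,\Omega(z_k^\circ)}\le\sqrt{C_0(1-C_0^{-1})^k\,\Omega(z_0)}+2C_0^{3/2}\sqrt{\Phi},
\end{equation}
where
$\Phi=c\,\tr(P\Sigma_w)+\bar\varepsilon\sigma^2\bigl(c\,\tr(B^\top PB)+mN\bigr)$.
\end{lemma}

\begin{proof}
Every tail of a free run is a free run. So the sums
$s_k=\sum_{i\ge k}\E\,\Omega(\tilde z_i)$ satisfy $s_k\le C_0(s_k-s_{k+1})$,
and
\begin{equation}\label{eq:freedecay}
\E\,\Omega(\tilde z_k)\le C_0(1-C_0^{-1})^{k-j}\,\E\,\Omega(\tilde z_j).
\end{equation}
By~\eqref{eq:loop},
$z^\circ_{k+1}=\iota_kF_{\theta_k}(z_k^\circ)+n_k^\circ$ with
$n_k^\circ=\iota_0\cdots\iota_kn_k$.

In the Riccati case, $F_\theta$ is linear and $\Omega^{1/2}$ is a norm. Then
$z_k^\circ$ is the sum of the free runs started from $z_0$ at time $0$ and from
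$n_j^\circ$ at time $j+1$, for $j<k$. We have $\E\,\Omega(n_j^\circ)\le\Phi$
and $\sum_{i\ge0}(1-C_0^{-1})^{i/2}\le2C_0$. Minkowski's inequality
gives~\eqref{eq:explicit}.

In general, put $a_k=\|z_k^\circ\|_{L^2}$ and
$b=\sigma+\sqrt{\tr\,\Sigma_w}$. The gradient $\nabla_UJ$ is Lipschitz and
vanishes at the origin. So~\eqref{eq:xi} gives, for every $\omega\in(0,1]$,
\[
\|n_k^\circ\|_{L^2}\le C_1\bigl(b+\sqrt{\sigma a_k}\bigr)\le\omega a_k+C_\omega b .
\]
Let $L\ge1$ be a Lipschitz constant of the $F_\theta$. Then
$a_{k+1}\le(L+1)a_k+C_2b$. By~\eqref{eq:freedecay}, there is a $k_0$ such that
every free run shrinks by a factor of four in $L^2$ over $k_0$ steps. Comparing
with the free run from $z_j^\circ$,
\[
a_{j+k_0}\le\tfrac14a_j+L^{k_0}\sum_{i<k_0}(\omega a_{j+i}+C_\omega b)
\le\tfrac12a_j+C_3b
\]
when $\omega$ is small enough. Iterating proves~\eqref{eq:bound}.
\end{proof}

\subsection{Closed-Loop Stability}

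\begin{theorem}[A Universal ESS Level]\label{thm:main}
Let Assumptions~\ref{ass:cost}--\ref{ass:sampling} hold with $c>1$, and let
\begin{equation}\label{eq:level}
\nu\ge\nu_c:=\sqrt{\frac c{c-1}} .
\end{equation}
There are $C<\infty$ and $\rho<1$, depending only on $(A,B,q,V_f,c,N)$, such
that the following hold for every $\lambda$, $\Sigma_w$, and $z_0$.

\textbf{(i) Mean ESS.} If $\mESS_k\ge\nu$ almost surely for all $k$, then for
all $k\ge0$,
\begin{equation}\label{eq:main}
\|z_k\|_{L^2}\le C\rho^k\|z_0\|+C\bigl(\sqrt{\tr\,\Sigma_w}+\sqrt\lambda\bigr).
\end{equation}

\textbf{(ii) Observed ESS.} Let $\tau:=\inf\{k:\ESS_k<\nu\}$. For any sample
counts, \eqref{eq:main} holds with $z_k\one_{\{\tau\ge k\}}$ in place of $z_k$.

In the Riccati case, the same processes satisfy~\eqref{eq:explicit} with
$C_0=27c^3\gamma$, where $\bar\varepsilon=\varepsilon(\nu)$ in (i) and
$\bar\varepsilon=12c$ in (ii). In particular, the decay rate and overshoot in
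that bound do not depend on $N$.
\end{theorem}

\begin{proof}
\textit{Step 1: One sufficient condition.} Suppose that
\begin{equation}\label{eq:master}
\E[\iota_kh(\theta_k)\mid\cF_k]\le c\qquad\text{for all }k.
\end{equation}
We show that~\eqref{eq:summable} holds with $C_0=27c^3\gamma$. Since
$1+\theta\le2h(\theta)$,
\begin{equation}\label{eq:thetamean}
\E[\iota_k(1+\theta_k)\mid\cF_k]\le2c .
\end{equation}
Let $\tilde z_k=(\tilde x_k,\tilde U_k)$ be a free run from time $j$, and put
$\Omega_j=\E\,\Omega(\tilde z_j)$. Multiply~\eqref{eq:dec} by $\iota_k$ and use
$W-q-ct\ge0$ and~\eqref{eq:master}. This gives
\[
\E[W(\tilde z_{k+1})\mid\cF_k]\le W(\tilde z_k)-q(\tilde x_k).
\]
By~\eqref{eq:init} and~\eqref{eq:thetamean},
$\E W(\tilde z_{j+1})\le4c\,\Omega_j$. Summing over $k>j$, we obtain
\[
\sum_{k\ge j}\E V_f(\tilde x_k)\le(1+4c\gamma)\Omega_j\le5c\gamma\,\Omega_j .
\]
The tangent bound
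$\frac\theta{1+\theta}\le1-\frac1c+\frac{1+\theta}{4c^2}$, together
with~\eqref{eq:plan} and~\eqref{eq:thetamean}, gives
\[
\E\|\tilde U_{k+1}\|^2\le2c\,\E V_f(\tilde x_k)+\bigl(1-\tfrac1{2c}\bigr)\E\|\tilde U_k\|^2 .
\]
Hence
$\sum_{k\ge j}\E\|\tilde U_k\|^2\le2c(1+10c^2\gamma)\Omega_j\le22c^3\gamma\,\Omega_j$.
This proves~\eqref{eq:summable}, and Lemma~\ref{lem:noise} applies.

\textit{Step 2: Proof of (i).} Take $\iota_k=1$. By~\eqref{eq:h}
and~\eqref{eq:level}, $h(\theta_k)\le\nu^2/(\nu^2-1)\le c$. The value of
$\bar\varepsilon$ comes from~\eqref{eq:xiquad}.

\textit{Step 3: Proof of (ii).} Take $\iota_k=\one_{\{\ESS_k\ge\nu\}}$ and
$a=1-1/\nu$. The variable $1-1/\ESS_k$ is nonnegative and has conditional mean
$\alpha_k$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob(\ESS_k\ge\nu\mid\cG_k)\le\min\{1,\alpha_k/a\}.
\end{equation}
For every $\alpha\in(0,1]$,
\begin{equation}\label{eq:cancel}
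\frac{\min\{1,\alpha/a\}}{\alpha(2-\alpha)}\le\frac1{a(2-a)}=\frac{\nu^2}{\nu^2-1}\le c .
\end{equation}
So~\eqref{eq:master} holds. In the Riccati case, split $\xi_k$ into its
conditional mean and a centered part. For a unit vector $v$,
\eqref{eq:xiquad} and~\eqref{eq:thetamean} give
\[
\E[\iota_k(v^\top\xi_k)^2\mid\cF_k]
\le4\sigma^2\bigl(\E[\iota_k\theta_k\mid\cF_k]+1\bigr),
\]
which is at most $12c\sigma^2$.
\end{proof}

\begin{remark}
Part (ii) involves only numbers that the controller computes. By Chebyshev's
inequality, the probability that $\|x_k\|>r$ without an earlier low ESS is
$O(r^{-2})$, uniformly in $k$ and $M$. The reason is the cancellation
in~\eqref{eq:cancel}. A step with small $\alpha_k$ can amplify $W$ by a factor
of order $1/\alpha_k$, but it passes the test only with probability
$O(\alpha_k)$.
\end{remark}

The level $\nu_c$ diverges as $c\downarrow1$. At $c=1$ it is replaced by a
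level that depends on the horizon. Landau's theorem~\cite{landau1913} states
that if $\sum_l\phi_l\zeta^l$ is analytic and bounded by one in the unit disc,
then
\begin{equation}\label{eq:landau}
\Bigl|\sum_{l=0}^{N-1}\phi_l\Bigr|\le G_{N-1}:=\sum_{l=0}^{N-1}\binom{2l}l^{2}16^{-l}.
\end{equation}
Moreover, $G_{N-1}<1.0663+\pi^{-1}\log N$~\cite{brutman1982}.

\begin{theorem}[The Exact Riccati Terminal Cost]\label{thm:landau}
Consider the Riccati case with $c=1$. If $\mESS_k\ge\nu>1+G_{N-1}$ almost
surely for all $k$, then $z_k$ satisfies~\eqref{eq:explicit} with
$\bar\varepsilon=\varepsilon(\nu)$ and
\[
C_0=7\gamma\bigl(1+5(\nu-1-G_{N-1})^{-2}\bigr).
\]
\end{theorem}

\begin{proof}
Let $V(x)=x^\top Px$, let $K$ be the LQR gain, and put $\Acl=A-BK$ and
$R_e=I+B^\top PB$. The Riccati equation gives
\begin{equation}\label{eq:bellman}
q(x)+\|u\|^2+V(Ax+Bu)=V(x)+\|v\|^2,
\end{equation}
where $v=R_e^{1/2}(u+Kx)$. Apply this change of input at each stage of a plan,
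and let $v\in\R^{mN}$ now denote the stacked result. Then
\[
J(x,U)=V(x)+\|v\|^2,\qquad U=Yx+Tv .
\]
Here $[Yx]_i=-K\Acl^ix$, and $T$ is lower block triangular with blocks
$\phi_{i-j}$, where
\[
\phi_0=R_e^{-1/2},\qquad\phi_l=-K\Acl^{l-1}BR_e^{-1/2}\quad(l\ge1).
\]
Summing~\eqref{eq:bellman} from the zero state shows that convolution with
$(\phi_l)$ is a contraction on $\ell^2$. So $\|T\|\le1$, and
$f(\zeta)=\sum_l\phi_l\zeta^l$ has norm at most one on the disc. Apply
\eqref{eq:landau} to the rotations of the scalar functions $a^*fb$, for unit
vectors $a,b$. It follows that on the unit circle
\begin{equation}\label{eq:tail}
\Bigl\|\sum_{l\ge N}\phi_l\zeta^l\Bigr\|\le\Lambda:=1+G_{N-1}.
\end{equation}

Take $\iota_k=1$ and consider one path of a free run. We start it at time zero
and drop the tildes. Let $v^k$ represent the plan $U^{\theta_k}(z_k)$, and put
$a_k=[v^k]_0$ and $e_k=\bar U_k-Yx_k$. By~\eqref{eq:prox},
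\[
v^k=\theta_k(I+\theta_kT^\top T)^{-1}T^\top e_k .
\]
Since $\nu>2$, we have $\theta_k<1$, and $s\mapsto\theta_ks/(1+\theta_ks^2)$
increases on $[0,1]$. Thus
\begin{equation}\label{eq:vk}
\|v^k\|\le\tfrac{\theta_k}{1+\theta_k}\|e_k\|\le\|e_k\|/\nu .
\end{equation}
The first $N-1$ blocks of $e_{k+1}$ are those of $TSv^k$. Its last block is
\[
r_k=K\Acl^{N-1}x_{k+1}=K\Acl^{N+k}x_0-\sum_{j\le k}\phi_{N+k-j}a_j .
\]
Consequently,
\begin{equation}\label{eq:ek}
\|e_{k+1}\|^2\le\|v^k\|^2-\|a_k\|^2+\|r_k\|^2 .
\end{equation}
Fix $k_1$, let all sums run over $0\le k\le k_1$, and put
$X^2=\sum\|v^k\|^2$, $Z^2=\sum\|a_k\|^2$, and $V_0=V(x_0)$. By~\eqref{eq:tail}
and $\sum_{i\ge0}\|K\Acl^ix_0\|^2\le V_0$, we have
$\sum\|r_k\|^2\le(\Lambda Z+\sqrt{V_0})^2$. Since $Z\le X$ and $\Lambda\ge1$,
\eqref{eq:vk} and~\eqref{eq:ek} give
\[
\nu^2X^2\le\|e_0\|^2+(\Lambda X+\sqrt{V_0})^2 .
\]
Hence $(\nu-\Lambda)X\le\|\bar U_0\|+2\sqrt{V_0}\le\sqrt{5\Omega(z_0)}$.

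Put $\beta=1+5(\nu-\Lambda)^{-2}$. Summing~\eqref{eq:bellman} along the run
gives $\sum q(x_k)\le V_0+Z^2\le\beta\,\Omega(z_0)$, so
$\sum V(x_k)\le\gamma\beta\,\Omega(z_0)$. By~\eqref{eq:plan},
$\|\bar U_{k+1}\|^2\le2V(x_k)+\frac12\|\bar U_k\|^2$, so
$\sum\|\bar U_k\|^2\le6\gamma\beta\,\Omega(z_0)$. Letting $k_1\to\infty$
proves~\eqref{eq:summable}, and Lemma~\ref{lem:noise} applies.
\end{proof}

\subsection{Sharpness of the Levels}

We first check that every level is attainable. Let $\delta_M(z)$ be the mean of
$\sum_jp_j^2$ with $M$ samples at the state $z$, and put
$\chi(z)=\E e^{-2\Psi}/(\E e^{-\Psi})^2$. Since $\Psi$ lies above its tangent
at zero and $\E e^{-\Psi}\ge e^{-\E\Psi}$, the function $\chi$ is bounded on
bounded sets. By Chebyshev's inequality, the sum of the unnormalized weights is
below half its mean with probability at most $4\chi/M$. Splitting on this event
gives the standard bound
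\begin{equation}\label{eq:chi}
\delta_M(z)\le8\chi(z)/M .
\end{equation}
The \emph{minimal rule at level $\nu>1$} takes $M_k$ to be the least $M$ with
$\delta_M(z_k)\le1/\nu$. Since $\delta_1=1$, it has $M_k\ge2$.

\begin{proposition}[Criterion for a Given Plant]\label{prop:exact}
Consider the Riccati case under the minimal rule at level $\nu$, and let
$\theta=1/(\nu-1)$. If the linear map $F_\theta$ has spectral radius below one,
then $\sup_k\E\|z_k\|^2<\infty$. If it has spectral radius above one, then
$\|z_k\|\to\infty$ exponentially fast, almost surely, for every $z_0$.
\end{proposition}

\begin{proof}
Adding an $M$th sample with weight $p$ changes $s=\sum_jp_j^2$ to
$(1-p)^2s+p^2$, that is, by at most $2p$. Since $\E p=1/M$, minimality gives
$0\le\alpha_k-a\le2/M_k$, where $a=1-1/\nu$.

Let $g=\nabla\Psi(0)$, and let $H$ be the Hessian of $\Psi$, which does not
depend on the state. The minimizer in Lemma~\ref{lem:stein} is
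$\mu(\alpha)=-\alpha(I+\alpha H)^{-1}g$, and $\|\mu'(\alpha)\|\le\|g\|$. From
$(v^\top\hat\epsilon)^2\le\sum_j(v^\top\epsilon_j)^2$ we get
$\|\E\hat\epsilon\|\le\sqrt{M_k}$. With~\eqref{eq:quadbias}, this yields
\[
\|g\|\le(a^{-1}+\|H\|)\bigl(\sqrt{M_k}+\sqrt{2\theta}\bigr).
\]
So $\|\mu(\alpha_k)-\mu(a)\|\le2\|g\|/M_k$ is bounded uniformly in the state.
By~\eqref{eq:xiquad} and~\eqref{eq:loop},
\[
z_{k+1}=F_\theta z_k+n_k',\qquad\E[\|n_k'\|^2\mid\cF_k]\le C',
\]
with a constant $C'$. This proves the first claim.

For the second, let $l\ne0$ satisfy $l^*F_\theta=\zeta l^*$ with $|\zeta|>1$.
The $x$-part of $l$ is nonzero, because the block of $F_\theta$ acting from
$\bar U$ to $\bar U$ has norm at most $\theta/(1+\theta)$. For each $j$, almost
surely,
\[
\lim_{k\to\infty}\zeta^{j-k}l^*z_k=l^*z_j+\sum_{i\ge0}\zeta^{-i-1}l^*n'_{j+i}.
\]
The series has bounded conditional second moment. Let $\mathcal D$ be the event
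that the limit is nonzero; it does not depend on $j$. There is an $r$ such that
$\Prob(\mathcal D\mid\cF_j)\ge1/2$ whenever $|l^*z_j|\ge r$. Since
$\Sigma_w\succ0$, the probability of $|l^*z_{j+1}|\ge r$ given $\cF_j$ is at
least a constant $p_0>0$. So $\Prob(\mathcal D\mid\cF_j)\ge p_0/2$ for all $j$,
and L\'evy's zero--one law gives $\Prob(\mathcal D)=1$.
\end{proof}

It remains to build plants for which $F_\theta$ is unstable. Index vectors from
zero, let $\one$ be the all-ones vector and $e_0$ the first unit vector, and
let $D$ be the backward difference: $(Da)_i=a_i-a_{i-1}$ with $a_{-1}=0$.

\begin{lemma}[A Hankel Test for Instability]\label{lem:hankel}
Let $c\ge1$, $\theta>0$, and $\Delta=\theta D-(c-1)I$. Let $\eta_i$ be real,
with $\eta_{N-1}\ne0$ and $\eta_i=0$ for $i\ge N$. Suppose that
$\Gamma=(\eta_{i+j})_{0\le i,j<N}$ has norm below one. Then
\begin{equation}\label{eq:test}
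(cI+\Gamma\Delta\Gamma)v=-\Gamma\Delta(\one-\Gamma\one)
\end{equation}
has a unique solution, whose norm is at most that of the right side. If
$v_0>1$, then $F_\theta$ has spectral radius above one for some problem in the
Riccati case with margin $c$, horizon $N$, $m=1$, and $n=N$.
\end{lemma}

\begin{proof}
Since $D+D^\top\succeq0$, the symmetric part of $cI+\Gamma\Delta\Gamma$ is at
least $I$. This proves the first claim.

\textit{The plant.} Let $\Pi$ reverse the order of coordinates. Then
$T=\Pi\Gamma$ is the lower triangular Toeplitz matrix with entries
$\phi_l=\eta_{N-1-l}$, and $\|T\|<1$. By Schur's theorem~\cite{schur1917}, the
$N$ Schur parameters of $\phi_0,\dots,\phi_{N-1}$ lie in $(-1,1)$. Appending
the parameter $1$ gives a real Blaschke product $f=\sum_l\phi_l\zeta^l$ of
degree $N$ that has these first $N$ coefficients and satisfies $f(1)=1$. Such a
function has a lossless realization~\cite{vaidyanathan1985}:
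\[
x^+=A_0x+bv,\qquad u=c_0^\top x+\phi_0v,
\]
with $A_0$ Schur stable, $\phi_l=c_0^\top A_0^{l-1}b$ for $l\ge1$, and
\begin{equation}\label{eq:lossless}
\|x^+\|^2+u^2=\|x\|^2+v^2 .
\end{equation}
Eliminating $v$ gives the stabilizable plant $A=A_0-bc_0^\top/\phi_0$,
$B=b/\phi_0$. Take $Q=\epsilon I$. By~\eqref{eq:lossless}, a trajectory tending
to zero has LQR cost $\|x_0\|^2+\sum_k(v_k^2+\epsilon\|x_k\|^2)$. Therefore
\[
I\preceq P\preceq I+\epsilon\sum_{k\ge0}(A_0^\top)^kA_0^k .
\]
The map $F_\theta$ is continuous in $(Q,P)$. So it suffices to find an
eigenvalue above one for the limiting costs $q=0$ and $V_f=c\|x\|^2$.

\textit{The eigenvalue.} Write $U=Yx+Tv$ with $(Yx)_i=c_0^\top A_0^ix$.
By~\eqref{eq:lossless},
$J=c\|x\|^2+c\|v\|^2-(c-1)\|U\|^2$. Since $T$ is invertible,
$U=U^\theta(x,\bar U)$ if and only if
\[
cv=T^\top\bigl((c-1)U-\theta(U-\bar U)\bigr).
\]
For real $r\ge1$, set $x=(rI-A_0)^{-1}b\ne0$ and require $\bar U=SU/r$. With
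$\Delta_r=\theta(I-S/r)-(c-1)I$, the condition becomes
\[
(cI+T^\top\Delta_rT)v=-T^\top\Delta_rYx .
\]
The symmetric part of this matrix is again at least $I$. So the solution $v(r)$
is continuous and tends to zero as $r\to\infty$. At $r=1$,
$(Yx)_i=\sum_{l>i}\phi_l$, so $Yx=\one-T\one$. Since $\Pi(I-S)\Pi=D$, the
equation at $r=1$ is~\eqref{eq:test}. If $v_0(1)>1$, then $v_0(r)=1$ for some
$r>1$. For this $r$,
\[
F_\theta(x,\bar U)=(A_0x+b,\;SU)=r\,(x,\bar U). \qedhere
\]
\end{proof}

\begin{definition}[Critical Level]
For $c\ge1$ and $N\ge1$, call $\nu>1$ \emph{safe} if
$\sup_k\E\|z_k\|^2<\infty$ for every problem in the Riccati case with this
margin and horizon, every $\lambda$, $\Sigma_w$, and $z_0$, and all sample
counts with $\mESS_k\ge\nu$. Let $\nu^*(c,N)$ be the infimum of the safe
levels.
\end{definition}

\begin{theorem}[The Critical Effective Sample Size]\label{thm:sharp}
\textbf{(i)} For every $c>1$,
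\[
\sup_N\nu^*(c,N)=\lim_{N\to\infty}\nu^*(c,N)=\sqrt{\frac c{c-1}} .
\]
\textbf{(ii)} We have $\nu^*(1,1)=2$. For an absolute constant $C$ and all
large $N$,
\[
\frac{\log N-2\log\log N}\pi-C\le\nu^*(1,N)\le\frac{\log N}\pi+2.07 .
\]
The lower bounds are realized by single-input plants of order $N$ on which
$\|z_k\|\to\infty$ almost surely.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:landau}.
Every level above a safe one is safe. By Proposition~\ref{prop:exact} and
Lemma~\ref{lem:hankel}, we therefore have $\nu^*(c,N)\ge\nu$ whenever some
admissible $\Gamma$ gives $v_0>1$ in~\eqref{eq:test} with $\theta=1/(\nu-1)$.

\textit{Proof of (i).} Let $1<\nu<\nu_c$ and $\omega=1/\nu_c$, so that
$c-1=c\omega^2$. Then $\theta>\omega/(1-\omega)=c-1+c\omega$, which says that
\[
\beta:=(\theta-c+1)/c>\omega .
\]
Fix $s\in(0,1)$ with $s\beta>\omega$. For an integer $L\ge1$ and a small
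$\epsilon>0$, put $t_l=1-\epsilon^{L+1-l}$ for $1\le l\le L+1$, so that
$t_{L+1}=0$. Let $m_l=(t_l^i)_{i\ge0}$, with $m_{L+1}=e_0$. We first
solve~\eqref{eq:test} on $\ell^2$ for the infinite Hankel matrix
\[
\Gamma=s\sum_{l=1}^{L+1}(1-t_l^2)\,m_lm_l^\top .
\]
The unit vectors $(1-t_l^2)^{1/2}m_l$ become orthogonal as $\epsilon\to0$, so
$\|\Gamma\|\to s<1$.

Put $w=\one-v$ and $a=\one-\Gamma w$. Then~\eqref{eq:test} reads
$cv=-\Gamma\Delta a$. Write
\[
w=\one-\sum_lb_lm_l,\qquad a=\one-\sum_ld_lm_l,
\]
and $\langle y\rangle_l=(1-t_l^2)m_l^\top y$. Summation by parts gives
$\langle Da\rangle_l=(1-t_l)\langle a\rangle_l$. So the coefficients solve the
finite linear system
\begin{equation}\label{eq:coeff}
d_l=s\langle w\rangle_l,\qquad
b_l=s\bigl(\omega^2-\tfrac\theta c(1-t_l)\bigr)\langle a\rangle_l .
\end{equation}
Let $\epsilon\to0$. For $l\le L$, we have $\langle\one\rangle_l\to2$, and
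$\langle m_j\rangle_l=(1-t_l^2)/(1-t_lt_j)$ tends to $2$, $1$, or $0$ according
as $j<l$, $j=l$, or $j>l$. Put $W_l=1-\sum_{j\le l}b_j$ and
$Z_l=1-\sum_{j\le l}d_j$. The limiting equations for $l\le L$ are
\begin{align*}
Z_{l-1}-Z_l&=s\,(W_{l-1}+W_l),\\
W_{l-1}-W_l&=s\omega^2(Z_{l-1}+Z_l),
\end{align*}
with $W_0=Z_0=1$. Their unique solution is
\[
W_l\pm\omega Z_l=(1\pm\omega)\varrho^{\mp l},\qquad
\varrho=\frac{1+s\omega}{1-s\omega}>1 .
\]
Since $\langle y\rangle_{L+1}=y_0$, the equations for $l=L+1$ are
$a_0=Z_L-sw_0$ and $w_0=W_L+s\beta a_0$. They determine $a_0$ and $w_0$
uniquely, and
\begin{align*}
2(1+s^2\beta)w_0&=(1+s\beta/\omega)(1+\omega)\varrho^{-L}\\
&\quad+(1-s\beta/\omega)(1-\omega)\varrho^{L}.
\end{align*}
Because $s\beta>\omega$, this is negative for large $L$. Fix such an $L$. The
limiting system is nonsingular, so the solution of~\eqref{eq:coeff} also has
$w_0<0$, that is, $v_0>1$, for small $\epsilon$. Fix such an $\epsilon$ with
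$\|\Gamma\|<1$.

Now let $\Gamma_N$ be $\Gamma$ with the entries $i+j\ge N$ set to zero. The
entries of $\Gamma$ are positive and decay exponentially. So $\Gamma_N$ is
admissible in Lemma~\ref{lem:hankel}, $\Gamma_N\to\Gamma$ in norm, and
$\Gamma_N\one\to\Gamma\one$ in $\ell^2$. The right side of~\eqref{eq:test}
equals
$-\theta\Gamma e_0+(c-1)\Gamma\one+\Gamma\Delta\Gamma\one$, so it converges as
well. The operators on the left have inverses of norm at most one. Hence the
solutions converge, and $v_0>1$ for all large $N$.

\textit{Proof of (ii).} For $N=1$, take $\eta_0=-s$ with $0<s<1$. Then
$v_0=\theta s(1+s)/(1+\theta s^2)$, which exceeds one if $\theta s>1$. This can
be arranged for every $\nu<2$.

For large $N$, put $n_0=\lceil\log^2N\rceil+1$, $s=(1+1/\log N)^{-1}$, and
\[
\eta_i=s\Bigl(\one_{\{i=0\}}+\frac1{\pi(i+n_0)}\Bigr),\qquad0\le i<N .
\]
Consider the matrix with entries $1/(\pi(i+j+n_0))$. Its part with $i,j\ge1$
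has norm at most one by Hilbert's inequality~\cite{hardy1952}. Its first row
and first column each have norm at most $1/(\pi\log N)$. By entrywise
domination,
\[
\|\Gamma\|\le s\bigl(1+2/(\pi\log N)\bigr)<1 .
\]
The sum $Z=\sum_i\eta_i$ satisfies $1\le Z\le\pi^{-1}\log N+O(1)$ and
\[
\eta_0Z\ge\frac{s^2}\pi\log\frac N{n_0}=\frac{\log N-2\log\log N}\pi-O(1).
\]
For $c=1$, equation~\eqref{eq:test} reads
$v=\theta\Gamma y-\theta\Gamma D\Gamma v$, where
\[
y=-D(\one-\Gamma\one)=(Z-1)e_0-(0,\eta_0,\dots,\eta_{N-2})^\top .
\]
The last vector has norm at most $\|\Gamma e_0\|\le1$. So $\|y\|\le Z$ and
$\|v\|\le\theta Z$. Since $\|D\|\le2$,
\[
v_0\ge\theta\,(\eta_0Z-2-2\theta Z).
\]
Take $1/\theta=\eta_0Z-6$. Then $\theta Z\to1$, and $v_0>1$ for large $N$.
Hence $\nu^*(1,N)\ge\eta_0Z-5$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sharp} concerns the mean ESS and the worst plant. A particular
plant may tolerate a lower level, and under the minimal rule
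Proposition~\ref{prop:exact} reduces that question to a spectral radius. We do
not claim that $\nu_c$ is optimal for the observed ESS in
Theorem~\ref{thm:main}(ii).
\end{remark}

\subsection{Meeting the Sample Requirement}

For fixed $M$, Theorem~\ref{thm:main}(ii) and~\eqref{eq:chi} give, for every
$r>0$,
\[
\Prob(\tau=k)\le\frac{C'}{r^2}+\frac{8\nu}M\sup_{\|z\|\le r}\chi(z),
\]
with $C'$ independent of $k$ and $M$. So on any finite time interval, the
observed test passes with probability tending to one as $M\to\infty$. For a
guarantee over all time, the weights can be used to choose $M$.

\begin{corollary}[A Plant-Independent Sampling Rule]\label{cor:rule}
Let $c>1$ and $\nu>\nu_c$. There is an integer $L$, depending only on $c$ and
$\nu$, for which the following rule ensures~\eqref{eq:main} for all $k$. At
each time, for $i=1,2,\dots$, draw $Li+1$ independent pilot batches of $2^i$
samples. Stop at the first $i$ for which all of them have ESS at least $\nu$,
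and update with $M_k=2^i$ fresh samples. For $c=2$ and $\nu=5$, one may take
$L=2$.
\end{corollary}

\begin{proof}
By~\eqref{eq:chi} and Markov's inequality, stage $i$ fails with probability at
most $8\nu\chi(z_k)(Li+1)2^{-i}$. So the rule stops almost surely.

Put $g(\alpha)=1/(\alpha(2-\alpha))$ and $a=1-1/\nu$, and choose $0<a'<a$ with
$g(a')<c$. Let $\alpha^{(i)}=1-\delta_{2^i}(z_k)$. The stages with
$\alpha^{(i)}\ge a'$ contribute at most $g(a')$ in total to
$\E[h(\theta_k)\mid\cF_k]$. By~\eqref{eq:markov} and~\eqref{eq:cancel}, any
other stage contributes at most
\[
(\alpha^{(i)}/a)^{Li+1}g(\alpha^{(i)})\le(a'/a)^{Li}g(a).
\]
So~\eqref{eq:master} holds with $\iota_k=1$ as soon as
\[
g(a')+\frac{g(a)}{(a/a')^L-1}\le c .
\]
For $a=0.8$, $a'=0.4$, and $L=2$, the left side is below $1.91$.
\end{proof}

Without the likelihood-ratio correction, even the infinite-sample loop can be
unstable~\cite{ito2026}. The level must then involve the temperature.

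\begin{corollary}[Uncorrected Weights]\label{cor:plain}
Let $\sigma,\lambda>0$ be arbitrary, replace~\eqref{eq:weights} by
$p_j\propto\exp(-J(x_k,\bar U_k+\cE^{(j)})/\lambda)$, and put
$\theta_\infty=\lambda/(2\sigma^2)$. If $\nu>1$ satisfies
\[
h\Bigl(\frac{\theta_\infty\nu}{\nu-1}\Bigr)\le c,
\]
then statements (i) and (ii) of Theorem~\ref{thm:main} hold, with $C$ and
$\rho$ also allowed to depend on $\theta_\infty$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:stein} to
$\Psi(\epsilon)=J(x_k,\bar U_k+\sigma\epsilon)/\lambda$. This
gives~\eqref{eq:loop} with $\theta_k=\theta_\infty/\alpha_k$,
and~\eqref{eq:xi} with its last term divided by $\theta_\infty$. So the proof
of~\eqref{eq:bound} is unchanged. The function $h$ is increasing, and so is
\[
\alpha\mapsto\alpha\,h(\theta_\infty/\alpha)=\frac{(\alpha+\theta_\infty)^2}{\alpha+2\theta_\infty}.
\]
With~\eqref{eq:markov}, these two facts give~\eqref{eq:master} in both cases.
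\end{proof}

% =======================================================
\section{Numerical Values}
\label{sec:values}

Table~\ref{tab:levels} evaluates the levels of Theorems~\ref{thm:main}
and~\ref{thm:landau}. The entries come from the formulas above and involve no
simulation.

\begin{table}[h]
\centering
\caption{Sufficient levels of the mean ESS for the weights~\eqref{eq:weights},
valid for every plant in the Riccati case.}
\label{tab:levels}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Terminal weight} & \textbf{Horizon} & \textbf{Level}\\
\midrule
$P$ & $N\le10$ & $2.80$\\
$P$ & $N\le100$ & $3.54$\\
$P$ & $N\le10^4$ & $5$\\
$\frac43P$ & any & $2$\\
$2P$ & any & $1.42$\\
$5P$ & any & $1.12$\\
\bottomrule
\end{tabular}
\end{table}

The experiment in~\cite{yoon2026lti} uses uncorrected weights with $\lambda=1$,
unit sampling variance, and input weight $0.1$, so $\theta_\infty=5$. If its
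mean ESS is $1.5$, the update is a noisy proximal step of weight $15$, which is
the infinite-sample update at three times the nominal temperature. Since
$h(15)=256/31<9$, Corollary~\ref{cor:plain} certifies this level for the
terminal weight $9P$ on every plant and at every horizon. The reported run uses
$P$ itself, so the corollary does not cover it.

% =======================================================
\section{Conclusion}
\label{sec:conclusion}

For linear plants with smooth convex costs, weight collapse shortens the MPPI
step by an amount that the mean ESS determines. With likelihood-ratio weights,
the shift-and-zero warm start, and a global terminal margin $c>1$, a mean ESS
of $\sqrt{c/(c-1)}$ guarantees mean-square stability up to a noise floor. No
smaller constant does so for all plants and horizons. For the exact Riccati
terminal cost, the worst-case level is asymptotic to $\pi^{-1}\log N$. Measured
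in effective samples, a requirement uniform over plants and horizons therefore
exists precisely when $c>1$.

% =======================================================
\section{Future Work}
\label{sec:future}

Three questions remain. First, Lemmas~\ref{lem:var} and~\ref{lem:stein} use
convexity and smoothness of the cost in the plan, so nonlinear plants,
obstacles, and hard constraints need further ideas. Second, the optimal level
for the observed ESS is unknown, as is the exact value of $\nu^*(c,N)$ at a
general finite horizon. Third, the rule of Corollary~\ref{cor:rule} uses
finitely many rollouts at each step, but we give no bound on their mean number.
Adapting the temperature and covariance together with the sample count may
reach the required ESS at lower cost.

% =======================================================
\end{document}
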